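\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\col}[2]{\left[\begin{smallmatrix}#1\\#2\end{smallmatrix}\right]}
\newcommand{\nT}[1]{\|#1\|_{L^2_T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Energy estimates and balanced truncation for\\ stochastic bilinear systems with colored noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study balanced truncation (BT) for a stochastic bilinear system whose deterministic control is disturbed by an independent colored noise. The known $L^2$-error bound is exponential in the control energy. Applied path by path, it blows up with the time horizon and with the bandwidth of the noise. We add one term to the matrix inequalities for the Gramians and prove, whenever these are solvable, an error bound in which the noise does not enter the exponential. It holds for Gaussian noise under a quadratic condition on the causal part of the covariance. With a further constraint on the Gramians, it also holds for integrably filtered L\'evy noise having an exponential moment. For stationary Gaussian noise, our condition is necessary and sufficient for the observability energy estimate to hold for all systems. A bound on the spectral density cannot replace it. For scalar, purely multiplicative, stationary Gaussian noise and Gramians with a decay margin, we show that the price of knowing only such a bound is a logarithm of the bandwidth, and that this is sharp.
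\end{abstract}

\section{Introduction}

Controls that act on the coefficients of a partial differential equation, such as a velocity field or a heat transfer rate, lead to large bilinear systems after a discretization in space. In practice, such controls are disturbed, and the system has to be simulated for many samples of the disturbance. This makes model order reduction attractive.

Redmann \cite{red} proved an error bound for balanced truncation (BT) of systems with two kinds of multiplicative input. A deterministic control $u$ costs a factor $\exp(0.5\|u\|_{L^2}^2)$. White noise has infinite energy, but costs nothing once it is included in the Gramians. A disturbance that has passed through an actuator lies between these cases, since it has square integrable paths and a short memory. We ask whether it has to be paid for like a control or can be absorbed into the Gramians like white noise.

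\subsection{Setting}

We consider
\begin{subequations}\label{sys}
\begin{align}
dx&=\Big[Ax+B(u+D\xi)+\sum_{k=1}^m N_kxu_k+\sum_{l=1}^dF_lx\xi_l\Big]dt+\sum_{i=1}^vH_ix(t-)\,dM_i,\\
y&=Cx,
\end{align}
\end{subequations}
with $A,N_k,F_l,H_i\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{p\times n}$ and $D\in\R^{m\times d}$. As in \cite{red}, the control $u\in L^2_T=L^2(0,T)$ is deterministic, and $M$ is a square integrable L\'evy process with mean zero and covariance matrix $(k_{ij})$. The colored noise $\xi$ is a centered, measurable, $\R^d$-valued process with $\E\nT{\xi}^2<\infty$. It is independent of $M$, so \eqref{sys} can be solved for each fixed path of $\xi$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm.

For $d=m$, $F_l=N_l$ and $D=I$, \eqref{sys} is the system of \cite{red} with the control $u+\xi$. For $D=0$, the colored noise is purely multiplicative.

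Let $W=(w_{ij})\in\R^{2d\times 2d}$ be symmetric positive semidefinite. For $X>0$, we set $Z_l=XF_l$ and $Z_{d+l}=F_l^TX$, and we define
\begin{align*}
\cF_W(X)&=\sum_{i,j=1}^{2d}w_{ij}Z_i^TX^{-1}Z_j,\\
\cL(X)&=A^TX+XA+\sum_{k=1}^mN_k^TXN_k+\sum_{i,j=1}^vk_{ij}H_i^TXH_j+\cF_W(X).
\end{align*}
For example, $\cF_{wI}(X)=w\sum_l(F_l^TXF_l+XF_lX^{-1}F_l^TX)$. We call $P,Q>0$ \emph{Gramians} if
\begin{equation}\label{gram}
\cL(P^{-1})\le-P^{-1}BB^TP^{-1},\qquad \cL(Q)\le-C^TC.
\end{equation}
By Schur complements, these are linear matrix inequalities in $P^{-1}$ and $Q$. The weight $W$ is tied to the noise by one of two assumptions. Each also defines a number $\beta_T$ that measures the additive part $D\xi$.

\medskip\noindent\textbf{(G) Gaussian noise.} The process $\xi$ is Gaussian. Let
\[
(\cR a)(t)=\int_0^t\E[\xi(t)\xi(s)^T]a(s)\,ds
\]
be the causal part of its covariance operator. For some $\eta\ge0$, with $\eta>0$ if $D\neq0$, and for all $\R^d$-valued $a,b\in L^2_T$, we have
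\begin{equation}\label{G}
2\langle a+b,\cR a\rangle_{L^2_T}+2\eta\langle a+b,\cR(a+b)\rangle_{L^2_T}\le\int_0^T\col ab^TW\col ab\,dt.
\end{equation}
We set $\beta_T=(1+1/\eta)\E\nT{D\xi}^2$ if $D\ne0$, and $\beta_T=0$ otherwise.

\medskip\noindent\textbf{(L) Filtered L\'evy noise.} We have $\xi(t)=\int_\R g(t-s)\,dL(s)$. Here $L$ is a two-sided, possibly vector-valued, L\'evy process with mean zero, and the matrix-valued filter $g\in L^1\cap L^2$ is normalized by $\int|g|\le1$. For some $f>0$,
\[
\kappa:=\liminf_{h\downarrow0}h^{-1}\E\big[|L(h)|^2e^{2f|L(h)|}\big]<\infty .
\]
We set $W=12\kappa I$ and $\beta_T=6\kappa T\int|Dg|^2$. In this case, the definition of Gramians includes that $X=P^{-1}$ and $X=Q$ satisfy
\begin{equation}\label{normF}
\sum_{l=1}^dF_l^TXF_l\le f^2X.
\end{equation}

By the Cauchy--Schwarz inequality, \eqref{G} holds for
\begin{equation}\label{simpleW}
W=(1+\sqrt2)\|\cR\|I,\ \ \eta=0,\qquad\text{and for}\qquad W=7\|\cR\|I,\ \ \eta=1 .
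\end{equation}
If $\xi$ is stationary with covariance $R(\tau)=\E[\xi(t+\tau)\xi(t)^T]$, then $\|\cR\|\le\int_0^\infty|R|$. This number does not depend on $T$, and it is invariant under the change of bandwidth $R\mapsto\omega_0R(\omega_0\,\cdot)$. Likewise, the weight in (L) is independent of $T$ and invariant under $g\mapsto\omega_0g(\omega_0\,\cdot)$. If $L$ is scalar with Gaussian variance $\varsigma^2$ and L\'evy measure $\nu$, differentiating its moment generating function twice gives $\kappa\le2\varsigma^2+2\int z^2\cosh(2fz)\,\nu(dz)$.

Gramians exist if $\cL(X)<0$ for some $X>0$, which in case (L) also satisfies \eqref{normF}. Indeed, $\cL$ is positively homogeneous, so $Q=cX$ and $P^{-1}=X/c$ work for large $c$. Under the mean square stability assumption of \cite{red}, the inequality $\cL(X)<0$ has a solution that serves for all sufficiently small $W$.

BT is defined as usual. A state space transformation achieves $P=Q=\Sigma=\diag(\sigma_1,\dots,\sigma_n)$, where $\sigma_1\ge\dots\ge\sigma_n$ are the Hankel singular values (HSVs). The reduced order model (ROM) keeps the leading $r\times r$ blocks of $A,N_k,F_l,H_i$, the first $r$ rows of $B$ and the first $r$ columns of $C$. It is driven by the same $u$, $\xi$ and $M$, and its output is $y_r$.

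\paragraph{White noise case ($\xi=0$)}
Reachability Gramians defined by an inequality for $P^{-1}$ were introduced for linear stochastic systems in \cite{db,bdr}, together with an $\mathcal H_\infty$-error bound. Bilinear terms were treated for bounded controls in \cite{red2} and for square integrable controls in \cite{red}. Later work covers singular perturbation approximation \cite{spa}, nonzero initial states \cite{rpd} and nonlinear It\^o equations \cite{nonl}. Bounds through Hankel operators and $\mathcal H_2$-norms are given in \cite{bh,link}. The stochastic results among these concern drivers with independent increments.

\paragraph{Colored noise case ($\xi\ne0$)}
One can apply the bound of \cite{red} to each path of $u+\xi$ and average its square. However, the exponential then has a mean of at least $\exp(\E\nT{\xi}^2)$. For the Ornstein--Uhlenbeck process with
\begin{equation}\label{OU}
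R(\tau)=\tfrac12\mu\omega_0e^{-\omega_0|\tau|},
\end{equation}
this is $\exp(\mu\omega_0T/2)$. The estimate thus gets worse as the noise approaches white noise. Gramians for a driver with memory, fractional Brownian motion, were studied in \cite{jr}, where the missing link to algebraic equations is identified as a main obstacle. Stability under colored multiplicative noise is a classical subject \cite{martin,blank}, and the one-sided transform of the covariance is familiar from second order expansions for weak noise \cite{vk}. We are not aware of a published a priori error bound for BT with such noise that is uniform in the horizon and the bandwidth.

\subsection{Outline of the paper and main result}

Section \ref{sec:energy} contains a dissipation inequality for \eqref{sys} and the resulting energy estimates. Since $\xi(t)$ is correlated with $x(t)$, the second moments of $x$ satisfy no closed equation. We therefore use a stronger, time-dependent norm that also measures how sensitive the state is to the noise. Section \ref{sec:bt} combines this with the error analysis of \cite{red} and proves the following result.

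\begin{thm}\label{thm:intro}
Let $T>0$, let (G) or (L) hold, and suppose that Gramians $P,Q$ exist. If \eqref{sys} and the ROM start at zero, then, for every deterministic $u\in L^2_T$,
\[
\big(\E\nT{y-y_r}^2\big)^{\frac12}\le2(\sigma_{r+1}+\dots+\sigma_n)\big(\nT u^2+\beta_T\big)^{\frac12}\exp\big(0.5\nT u^2\big).
\]
\end{thm}

Only the mean of a disturbed control enters the exponential. For $D=0$, the bound has exactly the form known for white noise. For stationary Gaussian noise, we also determine how far the assumptions can be relaxed.
\begin{itemize}
\item Condition \eqref{G} with $\eta=0$ holds for all $T$ if and only if the observability energy estimate holds for all systems (Theorem \ref{thm:iff}). No constant is lost.
\item If the noise is entered into the Gramians only through a multiple of $F_l^TXF_l$, as the controls are in \cite{red}, then the error bound fails, whatever constant replaces $2$. It also fails for band-limited white noise of arbitrarily small intensity, for every choice of $W$ (Theorem \ref{thm:lower}).
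\item For scalar noise with bounded spectral density and $D=0$, a decay margin and a weight that is logarithmic in the bandwidth restore the bound, with the constant $2\sqrt2$ (Theorem \ref{thm:log}). The logarithm is necessary.
\end{itemize}

\section{Energy estimates}\label{sec:energy}

All our upper bounds come from one inequality. We prove it first and then apply it to the two Gramians.

\subsection{A dissipation inequality}

For later use, we allow the term $Bu$ in \eqref{sys} to be replaced by $B\tilde u$, where $\tilde u\in L^2_T$ is a second deterministic function, possibly of another dimension.

\begin{prop}\label{prop:diss}
Assume (G) or (L). Let $X>0$, with \eqref{normF} in case (L), and $\gamma,\lambda\ge0$ satisfy
\begin{equation}\label{supply}
x^T(\cL(X)+\lambda X)x+2x^TXBq+|Cx|^2\le\gamma^2|q|^2\quad\text{for all vectors }x,q.
\end{equation}
Let $\rho\ge1$ be deterministic and absolutely continuous on $[0,T]$ with $\dot\rho\le(\lambda-|u|^2)\rho$. If $x(0)=x_0\in\R^n$, then
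\begin{equation}\label{diss}
\E[x(T)^TXx(T)]+\E\nT y^2\le\rho(0)x_0^TXx_0+\gamma^2\Big(\int_0^T\rho|\tilde u|^2dt+\beta_T\max\rho\Big).
\end{equation}
In particular, $\tilde u=u$ and $\rho(t)=\exp(\int_t^T|u|^2ds)$ give
\begin{equation}\label{diss0}
\E[x(T)^TXx(T)]+\E\nT y^2\le\big(x_0^TXx_0+\gamma^2(\nT u^2+\beta_T)\big)\exp\big(\nT u^2\big).
\end{equation}
\end{prop}

\begin{proof}
After the transformation $x\mapsto X^{1/2}x$, we can assume $X=I$. Fix $\eps>0$. We approximate the noise by a process $\Gamma(t)\zeta$ with
\begin{equation}\label{approx}
\E\nT{\xi-\Gamma\zeta}^2\le\eps,
\end{equation}
where $\Gamma$ is a bounded deterministic matrix function and $\zeta$ is a finite-dimensional random vector independent of $M$. The state is then regarded as a function of the value $z$ of $\zeta$.

Let $\mathcal H$ be the Hilbert space of square integrable functionals of $M$. Let $\mathcal D$ consist of the smooth $\mathcal H$-valued functions $\phi(z)$ with $\|\nabla^k\phi(z)\|\le c^{k+1}e^{c|z|}$ for some $c$ and all $k\ge0$. In Steps 1 and 2, we construct symmetric positive semidefinite forms $\langle\cdot,\cdot\rangle_t$ on $\mathcal D$. They are extended to vectors by summing over the components, so that inequalities between symmetric matrices carry over to them. They have three properties.
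\begin{enumerate}
\item[(F1)] $\|\phi\|_t^2\ge\E|\phi(\zeta)|^2$, with equality if $\phi$ does not depend on $z$.
\item[(F2)] $\|q+D\Gamma(t)z\|_t^2=|q|^2+\beta(t)$ for deterministic $q$, where $\beta\ge0$ and $\int_0^T\beta\,dt\le\beta_T+\eps$.
\item[(F3)] For almost every $t$ and every fixed $\phi\in\mathcal D^n$,
\[
\partial_t\|\phi\|_t^2+2\Big\langle\phi,\sum_{l=1}^d(\Gamma(t)z)_lF_l\phi\Big\rangle_t\le\langle\phi,\cF_{W+\eps I}(I)\phi\rangle_t .
\]
\end{enumerate}
Property (F3) takes the place of It\^o's formula for the colored noise.

\medskip\noindent\emph{Step 1: the forms in case (G).}
We project each component of $\xi$ onto the first elements of a continuous orthonormal basis of $L^2_T$. The result has the form $\Gamma\zeta$ with continuous $\Gamma$ and standard normal $\zeta\in\R^J$, and $\E\nT{D\Gamma\zeta}^2\le\E\nT{D\xi}^2$. As the number of basis elements grows, the projections converge in mean square. Their covariance kernels hence converge in $L^2([0,T]^2)$, and the causal parts converge in operator norm. So we can achieve \eqref{approx} and, at the same time, that $\Gamma\zeta$ satisfies \eqref{G} with $W_\eps=W+\eps I>0$ and some $\eta'>\eta$. In the rest of this step, $\cR$ belongs to the kernel $\Gamma(t)\Gamma(s)^T$.

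Consider the Riccati equation
\begin{equation}\label{ric}
\dot\Theta=-Y^TW_\eps^{-1}Y,\qquad Y=\col{\Gamma\Theta}{\Gamma},\qquad\Theta(T)=I.
\end{equation}
Suppose that its solution exists on $[t,T]$. Then $\Theta(t)\ge I$. Given $\chi_0\in\R^J$, we solve
\[
\dot\chi=\Gamma^Ta,\qquad\col ab=W_\eps^{-1}Y\chi,\qquad\chi(t)=\chi_0
\]
on $[t,T]$ and set $a=b=0$ on $[0,t)$. From \eqref{ric}, we obtain
\[
\frac d{ds}\,\chi^T\Theta\chi=\col ab^TW_\eps\col ab-2b^T\Gamma\chi .
\]
We integrate this identity, using $\Gamma\chi=\Gamma\chi_0+\cR a$ and $|\int_0^T\Gamma^Ta\,ds|^2=2\langle a,\cR a\rangle_{L^2_T}$. With $\chi_1=\int_0^T\Gamma^T(a+b)\,ds$, this gives
\begin{align*}
\chi_0^T\Theta(t)\chi_0&=|\chi_0|^2+2\chi_0^T\chi_1+2\langle a+b,\cR a\rangle_{L^2_T}-\int_0^T\col ab^TW_\eps\col ab\,ds\\
&\le|\chi_0|^2+2\chi_0^T\chi_1-\eta'|\chi_1|^2\le(1+1/\eta')|\chi_0|^2,
\end{align*}
where the first inequality is \eqref{G}. Thus $\Theta$ exists on $[0,T]$ and $I\le\Theta\le(1+1/\eta')I$.

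Let $\phi_k=\E_\zeta[\nabla^k\phi(\zeta)]\in(\R^J)^{\otimes k}\otimes\mathcal H$, where only $\zeta$ is averaged. We define
\begin{equation}\label{formG}
\langle\phi,\psi\rangle_t=\sum_{k=0}^\infty\frac1{k!}\big\langle\phi_k,\Theta(t)^{\otimes k}\psi_k\big\rangle .
\end{equation}
This is the form of the second quantization of $\Theta(t)$, see \cite{janson}. Weighted norms on Wiener chaos are an established tool for energy estimates, for instance in \cite{gp}. The point here is the choice of the weight by \eqref{ric}.

Property (F1) is Lemma \ref{lem:gauss}(i). Property (F2) holds with $\beta=\tr(D\Gamma\Theta\Gamma^TD^T)$. For (F3), let $\pi_i$ be the derivative of $\phi$ in the direction of the $i$th row of $Y$. By Lemma \ref{lem:gauss}(ii) and (iii), the left side of (F3) equals
\[
-\sum_{i,j=1}^{2d}(W_\eps^{-1})_{ij}\langle\pi_i,\pi_j\rangle_t+2\sum_{i=1}^{2d}\langle\pi_i,Z_i\phi\rangle_t,
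\]
where $Z_l=F_l$ and $Z_{d+l}=F_l^T$. Completing the square bounds this by $\sum_{i,j}(W_\eps)_{ij}\langle Z_i\phi,Z_j\phi\rangle_t$, which is the right side of (F3).

\medskip\noindent\emph{Step 2: the forms in case (L).}
Let $g^h$ equal the average of $g$ on each cell $[jh,(j+1)h)$ with $|j|\le h^{-2}$, and let it vanish elsewhere. For $j\in\mathbb Z$, set $g_j(t)=g^h(t-jh)$ and $\zeta_j=L((j+1)h)-L(jh)$. Only finitely many $j$ matter on $[0,T]$, and
\begin{equation}\label{gsum}
\int|g_j|\le1,\qquad h\sum_j|g_j(t)|\le1,\qquad h\sum_j|Dg_j(t)|^2\le\int|Dg|^2 .
\end{equation}
For $t\in[ih,(i+1)h)$, we have $\sum_jg_j(t)\zeta_j=\int g^h((i+1)h-s)\,dL(s)$. By the It\^o isometry and the continuity of translations in $L^2$, this tends to $\xi(t)$ in mean square as $h\to0$, uniformly in $t$.

Next, we replace each $\zeta_j$ by its conditional expectation with respect to a sufficiently fine finite partition of its range. The new $\zeta_j$ are independent and centered and take finitely many values. By Jensen's inequality, $\E[|\zeta_j|^2e^{2f|\zeta_j|}]$ does not increase. Hence, for any $\kappa'>\kappa$, we can arrange that $\Gamma(t)\zeta:=\sum_jg_j(t)\zeta_j$ satisfies \eqref{approx} and that
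\begin{equation}\label{mom}
\E\big[|\zeta_j|^2e^{2f|\zeta_j|}\big]\le\kappa'h .
\end{equation}

Let $\Delta_j\phi=\phi-\phi|_{z_j=0}$, and let $\Delta_\Lambda=\prod_{j\in\Lambda}\Delta_j$ for a set $\Lambda$ of indices. In analogy with the Hoeffding--Efron--Stein decomposition \cite{es}, we define
\begin{equation}\label{formL}
\langle\phi,\psi\rangle_t=\sum_\Lambda\E\Big[\Delta_\Lambda\phi(\zeta)\,\Delta_\Lambda\psi(\zeta)\prod_{j\in\Lambda}(\theta_j-1)\Big],\qquad
\theta_j=2\exp\Big((1+2f|\zeta_j|)\int_t^T|g_j|\,ds\Big).
\end{equation}
Note that $\theta_j\ge2$ and $\theta_j+\theta_j^{-1}\le6e^{2f|\zeta_j|}$. The term $\Lambda=\emptyset$ gives (F1). Moreover, $\beta(t)=\sum_j\E[\theta_j|Dg_j(t)\zeta_j|^2]\le6\kappa'\int|Dg|^2$, which gives (F2) for $\kappa'$ close to $\kappa$.

To prove (F3), fix $j$, and let $\langle\cdot,\cdot\rangle_*$ be the form \eqref{formL} built from all variables except $z_j$. With $\E_j$ denoting the average over $\zeta_j$, we have
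\[
\langle\phi,\psi\rangle_t=\E_j\big[\langle\phi,\psi\rangle_*+(\theta_j-1)\langle\Delta_j\phi,\Delta_j\psi\rangle_*\big].
\]
Write $\phi^0=\phi|_{z_j=0}$, $\delta=\Delta_j\phi$ and $\hat F=\sum_l(g_j(t)z_j)_lF_l$. Then $\Delta_j(\hat F\phi)=\hat F\phi$, and $\E_j\langle\phi^0,\hat F\phi^0\rangle_*=0$ because $\zeta_j$ is centered. The left side of (F3) is therefore the sum over $j$ of
\begin{align*}
I_j&=\E_j\big[\dot\theta_j\|\delta\|_*^2+2\langle\phi,\hat F\phi\rangle_*+2(\theta_j-1)\langle\delta,\hat F\phi\rangle_*\big]\\
&=\E_j\big[\dot\theta_j\|\delta\|_*^2+2\theta_j\langle\delta,\hat F\delta\rangle_*+2\langle\delta,(\theta_j\hat F+\hat F^T)\phi^0\rangle_*\big].
\end{align*}
By \eqref{normF}, $|\hat F|\le f|g_j||\zeta_j|$, while $\dot\theta_j=-(1+2f|\zeta_j|)|g_j|\theta_j$. So the first two terms add up to at most $-|g_j|\theta_j\|\delta\|_*^2$. Completing the square and using the Cauchy--Schwarz inequality, we find
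\[
I_j\le|g_j|\,\E_j\big[|\zeta_j|^2(\theta_j+\theta_j^{-1})\big]\sum_{l=1}^d\big(\|F_l\phi^0\|_*^2+\|F_l^T\phi^0\|_*^2\big).
\]
Since $\theta_j\ge2$, every $\psi$ satisfies $\|\psi^0\|_*^2\le2\E_j[\|\psi\|_*^2+\|\Delta_j\psi\|_*^2]\le2\|\psi\|_t^2$. Together with \eqref{gsum} and \eqref{mom}, this yields $\sum_jI_j\le\langle\phi,\cF_{12\kappa'I}(I)\phi\rangle_t$. This is (F3) for $\kappa'$ close to $\kappa$.

\medskip\noindent\emph{Step 3: the energy balance.}
Let $x(t,z)$ solve \eqref{sys} with $\Gamma(t)z$ in place of $\xi(t)$, and let $a(t,z)$ be its drift. It\^o's product rule, that is, the polarized form of \cite[Lemma A.1]{red}, gives
\begin{equation}\label{ito}
\frac d{dt}\E[x(z)^Tx(z')]=\E\Big[x(z)^Ta(z')+a(z)^Tx(z')+\sum_{i,j}k_{ij}x(z)^TH_i^TH_jx(z')\Big].
\end{equation}
In the same way, with $\hat x=\col x1$, the matrix $\E[\hat x(t,z)\hat x(t,z')^T]$ solves a linear differential equation. Its coefficients are affine in $(z,z')$ and bounded by $c(1+|u|+|\tilde u|+|z|+|z'|)$. This matrix thus extends to an entire function of $(z,z')$ bounded by $ce^{c(|z|+|z'|)}$, uniformly in $t$. The same is true for its time derivative, up to a factor that is integrable in $t$. Cauchy's estimates on polydiscs of radius $k$ bound the derivatives of order $k$ by $c^{k+1}e^{c(|z|+|z'|)}$, with a larger $c$. A Hilbert space valued function with a smooth covariance kernel is smooth, so $x(t,\cdot)\in\mathcal D^n$.

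Both forms are linear in the kernel $\E[\phi(z)^T\psi(z')]$. The form \eqref{formL} is a finite combination of its values. The $k$th term of \eqref{formG} is obtained by applying $(\nabla_z^T\Theta\nabla_{z'})^k/k!$ to it and averaging over independent standard normal $z,z'$. By the bounds above, $\mathcal E(t)=\|x(t,\cdot)\|_t^2$ is absolutely continuous and can be differentiated term by term.

Set $q=\tilde u+D\Gamma z$. We use \eqref{ito}, (F3) and the estimate $2\sum_ku_k\langle x,N_kx\rangle_t\le|u|^2\mathcal E+\sum_k\|N_kx\|_t^2$, and then \eqref{supply}. With $c_F=|\cF_I(I)|$, we obtain
\begin{align*}
\dot{\mathcal E}&\le\langle x,\cL(I)x\rangle_t+2\langle x,Bq\rangle_t+(|u|^2+c_F\eps)\mathcal E\\
&\le(|u|^2-\lambda+c_F\eps)\mathcal E-\|Cx\|_t^2+\gamma^2\|q\|_t^2 .
\end{align*}
We multiply by $\rho(t)e^{-c_F\eps t}$, integrate, and apply (F1) and (F2). This proves \eqref{diss} for the noise $\Gamma\zeta$, with $\beta_T+\eps$ in place of $\beta_T$ and a factor $e^{c_F\eps T}$ on the right.

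Finally, let $\eps\to0$ along a sequence for which $\Gamma\zeta\to\xi$ in $L^2_T$ almost surely. For a fixed noise path, the second moments of $\hat x$ solve a linear differential equation whose coefficients are affine in that path. They hence depend continuously on it. Fatou's lemma completes the proof.
\end{proof}

The exponent $2f$ in (L) cannot be lowered. Let $L$ be scalar, $g=\mathbf 1_{[0,1]}$, and $\dot x=(-\alpha\pm f\xi)x$ with $x(0)=1$. For any $W$ and large $\alpha$, the matrix $X=1$ satisfies \eqref{normF} and $\cL(X)<0$. But $\int_0^2\xi\,dt$ is the sum of $L(1)$ and an independent variable. So $\E x(2)^2=\infty$ unless $\E e^{\pm2fL(1)}<\infty$.

\subsection{Reachability Gramian}

By \eqref{gram}, condition \eqref{supply} holds with $X=P^{-1}$, $C=0$, $\gamma=1$ and $\lambda=0$. Let $p_k$ be a unit eigenvector of $P$ with eigenvalue $\lambda_k$, so that $\langle x,p_k\rangle^2\le\lambda_kx^TP^{-1}x$. Under (G) or (L) and for $x_0=0$, we apply \eqref{diss0} on each interval $[0,t]$ and get
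\[
\sup_{t\le T}\big(\E\langle x(t),p_k\rangle^2\big)^{\frac12}\le\lambda_k^{\frac12}\big(\nT u^2+\beta_T\big)^{\frac12}\exp\big(0.5\nT u^2\big).
\]
The interpretation given in \cite{red} thus survives. For inputs of moderate energy, the state is small in the directions that belong to small eigenvalues of $P$.

\subsection{Observability Gramian}

For $B=0$, we may take $D=0$, and \eqref{supply} holds with $X=Q$ and $\gamma=\lambda=0$. Under (G) or (L), inequality \eqref{diss0} yields
\begin{equation}\label{obs}
\E\nT y^2\Big|_{B=0}\le x_0^TQx_0\exp\big(\nT u^2\big).
\end{equation}
We now show that this estimate characterizes \eqref{G}. For stationary noise with continuous covariance $R$, we write
\[
G(s)=\int_0^\infty e^{-s\tau}R(\tau)\,d\tau,\qquad\re s>0 .
\]

\begin{thm}\label{thm:iff}
Let $\xi$ be a centered stationary Gaussian process with continuous covariance, and let $W\ge0$. The following statements are equivalent.
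\begin{enumerate}
\item[(a)] $2\re[(a+b)^*G(s)a]\le\col ab^*W\col ab$ for all $a,b\in\C^d$ and $\re s>0$.
\item[(b)] Condition \eqref{G} holds with $\eta=0$ for all $T$.
\item[(c)] Estimate \eqref{obs} holds for all systems \eqref{sys}, all $Q>0$ with $\cL(Q)\le-C^TC$, and all $x_0$, $u$ and $T$.
\end{enumerate}
If (a) fails, then (c) already fails for $n=3$, $u=0$ and $H_i=0$.
\end{thm}

\begin{proof}
Assume (a). For $\alpha>0$, the kernel $e^{-\alpha\tau}R(\tau)\mathbf 1_{\tau>0}$ is integrable with Fourier transform $G(\alpha+i\omega)$. Plancherel's theorem gives \eqref{G} for this kernel, and $\alpha\to0$ gives (b). We have seen that (b) implies (c).

Assume (c), and fix $a,b\in\C^d$ and $s=2\alpha+i\omega$ with $\alpha>0$. On $\R\times\C\cong\R^3$, we define the real linear maps
\[
U(x_1,x_2)=(0,-i\omega x_2),\qquad F_l(x_1,x_2)=\eps\big(\re(\bar b_lx_2),\,a_lx_1\big).
\]
Let $A=U-\alpha I-\frac12\cF_W(I)$ and $C=\sqrt{2\alpha}I$, and let $B,N_k,H_i$ and $u$ vanish. Since $U$ is skew-symmetric, $\cL(I)=-C^TC$. We take $Q=I$ and $x_0=(1,0)$.

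The process $\tilde x=e^{\alpha t}e^{-Ut}x$ solves $\dot{\tilde x}=(\sum_l\xi_l\tilde F_l-\frac12\tilde\cF)\tilde x$, where $\tilde F_l=e^{-Ut}F_le^{Ut}$ and $\tilde\cF=e^{-Ut}\cF_W(I)e^{Ut}\ge0$. These matrices are of order $\eps$ and $\eps^2$, and
\[
\tilde F_lx_0=\eps(0,e^{i\omega t}a_l),\qquad\tilde F_l^Tx_0=\eps(0,e^{i\omega t}b_l),\qquad x_0^T\tilde\cF x_0=\eps^2\col ab^*W\col ab .
\]
Let $T=1/\eps$. On $[0,T]$, we have $|\tilde x|\le\exp(cT^{-1}\int_0^T|\xi|\,dt)$. By Jensen's inequality and stationarity, all moments of $\tilde x$ are bounded independently of $\eps$. Iterating the integral equation for $\tilde x$ once, we get, in every $L^k(\Omega)$ with $k<\infty$,
\[
\tilde x(t)=x_0+\int_0^t\sum_l\xi_l(\tau)\tilde F_l(\tau)x_0\,d\tau+O(\eps^2(1+t)^2).
\]
The function $\varphi(t)=\E|\tilde x(t)|^2$ has the derivative $\E[2\sum_l\xi_l\tilde x^T\tilde F_l\tilde x-\tilde x^T\tilde\cF\tilde x]$. Inserting the expansion gives
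\[
\dot\varphi(t)=\eps^2\Big(2\re\Big[(a+b)^*\int_0^te^{-i\omega\tau}R(\tau)\,d\tau\,a\Big]-\col ab^*W\col ab\Big)+O(\eps^3(1+t)^2).
\]
After an integration by parts,
\begin{align*}
\E\nT y^2&=1-e^{-2\alpha T}\varphi(T)+\int_0^Te^{-2\alpha t}\dot\varphi(t)\,dt\\
&=1+\frac{\eps^2}{2\alpha}\Big(2\re[(a+b)^*G(s)a]-\col ab^*W\col ab\Big)+O(\eps^3).
\end{align*}
By (c), this is at most $1$. Letting $\eps\to0$ proves (a).
\end{proof}

So the condition obtained from the second order weak noise expansion is in fact sufficient at every noise level.

As an example, the Ornstein--Uhlenbeck process \eqref{OU} satisfies $|G(s)-\mu/4|\le\mu/4$ for every $\omega_0$. Hence,
\[
2\re[(a+b)^*Ga]\le\tfrac\mu2\re[(a+b)^*a]+\tfrac\mu2|a+b||a|\le\tfrac\mu8|3a+b|^2,
\]
and $W=\frac\mu8\left[\begin{smallmatrix}9&3\\3&1\end{smallmatrix}\right]$ satisfies (a). For the scalar equation $\dot x=(A+F\xi)x$, this gives $\cL(1)=2A+2\mu F^2$, which is the exact exponential growth rate of $\E x(t)^2$.

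\section{$L^2$-error bound for BT}\label{sec:bt}

From now on, all initial states are zero and \eqref{sys} is balanced, so that \eqref{gram} holds with $P=Q=\Sigma$. Let $E$ stand for any of $A,N_k,F_l,H_i$. We use the partitions
\[
E=\begin{bmatrix}E_{11}&E_{12}\\E_{21}&E_{22}\end{bmatrix},\quad B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\quad C=\begin{bmatrix}C_1&C_2\end{bmatrix},\quad\Sigma=\begin{bmatrix}\Sigma_1&\\&\Sigma_2\end{bmatrix}
\]
with $E_{11},\Sigma_1\in\R^{r\times r}$. The state of the ROM is $x_r$, and $\tau_r$ is the sum of the distinct diagonal entries of $\Sigma_2$. The following theorem contains Theorem \ref{thm:intro}.

\begin{thm}\label{thm:main}
Under the assumptions of Theorem \ref{thm:intro},
\[
\big(\E\nT{y-y_r}^2\big)^{\frac12}\le2\tau_r\big(\nT u^2+\beta_T\big)^{\frac12}\exp\big(0.5\nT u^2\big).
\]
\end{thm}

\begin{proof}
First let $\Sigma_2=\sigma I$. The pair $\mathbf x=\col x{x_r}$ solves a system of the form \eqref{sys} with coefficients $\mathbf E=\diag(E,E_{11})$, $\mathbf B=\col B{B_1}$ and $\mathbf C=[\,C\ \ {-C_1}\,]$. Its output is $y-y_r$, and we denote its operator $\cL$ by $\cL_e$. We use the variables $x_\pm=x\pm\col{x_r}0$ of \cite{red}, and set
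\[
V\mathbf x=\col{x_-}{x_+},\qquad Y=\diag(\Sigma,\sigma^2\Sigma^{-1}),\qquad\mathbf X=V^TYV .
\]
Since $V$ is injective, $\mathbf X>0$. Moreover, $\mathbf C\mathbf x=Cx_-$ and
\[
(\mathbf E\mathbf x)_\pm=Ex_\pm\mp\col0{E_{21}x_r},\qquad(\mathbf Bq)_-=\col0{B_2q},\qquad(\mathbf Bq)_+=2Bq-\col0{B_2q}.
\]
The vectors $x_-$ and $x_+$ have the same lower block, and the lower blocks of $\Sigma$ and $\sigma^2\Sigma^{-1}$ both equal $\sigma I$. Hence, the correction terms cancel after multiplication by $V^TY$, and
\[
\mathbf X\mathbf E=V^TY\diag(E,E)V,\qquad\mathbf x^T\mathbf X\mathbf Bq=2\sigma^2x_+^T\Sigma^{-1}Bq .
\]
Lemma \ref{lem:comp} now shows that $\mathbf X$ inherits \eqref{normF} in case (L), and that
\[
\mathbf x^T\cL_e(\mathbf X)\mathbf x\le x_-^T\cL(\Sigma)x_-+\sigma^2x_+^T\cL(\Sigma^{-1})x_+\le-|Cx_-|^2-\sigma^2|B^T\Sigma^{-1}x_+|^2 .
\]
Consequently,
\begin{equation}\label{errsupply}
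\mathbf x^T\cL_e(\mathbf X)\mathbf x+2\mathbf x^T\mathbf X\mathbf Bq+|\mathbf C\mathbf x|^2\le4\sigma^2|q|^2-\sigma^2|B^T\Sigma^{-1}x_+-2q|^2\le4\sigma^2|q|^2 .
\end{equation}
This is \eqref{supply} with $\gamma=2\sigma$ and $\lambda=0$, so \eqref{diss0} gives the claim.

For general $\Sigma_2$, we apply Lemma \ref{lem:comp} with $V=\col I0$ and $Y=\Sigma^{\pm1}$. It shows that every truncated system is again balanced, with the leading block of $\Sigma$ as its Gramians. As in \cite{red}, we can therefore discard one distinct HSV at a time and add the errors by the triangle inequality.
\end{proof}

One might expect that a bound on the spectral density of $\xi$ could replace \eqref{G}, since such a noise is weaker than white noise at every frequency. The rest of this section settles this for $d=1$ and $D=0$, where we write $F=F_1$. We call $P,Q$ \emph{Gramians with margin} $\lambda\ge0$ if \eqref{gram} holds with $\cL(X)+\lambda X$ in place of $\cL(X)$, and we consider the bound
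\begin{equation}\label{cbound}
\big(\E\nT{y-y_r}^2\big)^{\frac12}\le c\,\tau_r\nT u\exp\big(0.5\nT u^2\big).
\end{equation}
Spectral densities are normalized by $R(\tau)=\frac1{2\pi}\int e^{i\omega\tau}S(\omega)\,d\omega$. If $S\le\mu$, the ratio $R(0)/\mu$ plays the role of a bandwidth.

\begin{thm}\label{thm:log}
Let $d=1$ and $D=0$. Let $\xi$ be a centered stationary Gaussian process with variance $R(0)<\infty$ and spectral density $S\le\mu$, where $\mu>0$. Let $P,Q$ be Gramians with margin $\lambda>0$ for
\begin{equation}\label{logW}
W=wI,\qquad w=\mu\Big(4+\log\Big(2+\frac{2R(0)}{\mu\lambda}\Big)\Big).
\end{equation}
Then \eqref{cbound} holds with $c=2\sqrt2$ for all $T$ and all deterministic $u\in L^2_T$.
\end{thm}

\begin{proof}
We apply Lemma \ref{lem:split} with $\delta=\mu\lambda/(\mu\lambda+R(0))$ and write, in law, $\xi=\xi'+\xi''$ with independent summands. The causal covariance of $\xi'$ has norm at most $\frac\mu\pi\log\frac2\delta$. By \eqref{simpleW}, $\xi'$ satisfies (G) with the weight $(w-4\mu)I$. The process $\xi''$ has spectral density at most $\mu$ and variance at most $\mu\lambda$. We condition on $\xi''$ and treat it as a further control
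\[
u_{m+1}=\xi''/(2\sqrt\mu),\qquad N_{m+1}=2\sqrt\mu F,
\]
which does not act through $B$. Its contribution $4\mu F^TXF$ to $\cL$ is at most $\cF_{4\mu I}(X)$, so it is covered by the remaining part of $W$.

The covariance operator of $\xi''$ on $[t,s]$ has eigenvalues $\nu_j\le\mu$ with $\sum_j\nu_j\le\mu\lambda(s-t)$. Therefore,
\[
\E\exp\Big(\int_t^su_{m+1}^2\,d\tau\Big)=\prod_j\Big(1-\frac{\nu_j}{2\mu}\Big)^{-\frac12}\le\exp\Big(\sum_j\frac{\nu_j}{2\mu}\Big)\le e^{\lambda(s-t)/2}.
\]
It follows that
\[
\rho_0(t)=\lambda\int_t^\infty\exp\Big(\int_t^s(u_{m+1}^2-\lambda)\,d\tau\Big)ds
\]
satisfies $\E\rho_0(t)\le2$. In addition, $\rho_0\ge1$ and $\dot\rho_0\le(\lambda-u_{m+1}^2)\rho_0$.

The algebra in the proof of Theorem \ref{thm:main} applies to $A+\frac\lambda2I$. So it suffices to consider $\Sigma_2=\sigma I$, and \eqref{errsupply} holds with $\cL_e(\mathbf X)+\lambda\mathbf X$. We use \eqref{diss} for the error system with the noise $\xi'$, the multiplicative control $(u,u_{m+1})$, $\tilde u=u$ and $\rho(t)=\rho_0(t)\exp(\int_t^T|u|^2ds)$. This gives
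\[
\E\big[\nT{y-y_r}^2\,\big|\,\xi''\big]\le4\sigma^2\exp\big(\nT u^2\big)\int_0^T\rho_0|u|^2dt .
\]
Taking expectations completes the proof.
\end{proof}

\begin{thm}\label{thm:lower}
Let $d=1$ and $D=0$, and let $\xi\neq0$ be a centered stationary Gaussian process with continuous covariance. Fix $W\ge0$, $\lambda\ge0$ and $c<\infty$. Suppose that \eqref{cbound} holds with $r=1$ for all systems of order five, all Gramians with margin $\lambda$, and all $T$ and $u$. Then the following hold for every $w>0$.
\begin{enumerate}
\item[(i)] If $W\le wI$, then $|G(s)|\le8cw$ for $\re s>\lambda$.
\item[(ii)] If $\lambda=0$, then $W\ne\diag(w,0)$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $s$ with $\alpha=\re s>\lambda$ and $G(s)\ne0$. Let $\vartheta=G(s)/|G(s)|$, $\eps^2=\alpha/(4w)$ and $\alpha'>0$. On $\R\times\C\times\R\cong\R^4$, we consider
\begin{align*}
\dot x_1&=-\alpha x_1+\sqrt{\alpha/2}\,u,&\dot x_2&=-sx_2+\eps\xi x_1,\\
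\dot x_3&=-\alpha'x_3+\eps\xi\re(\bar\vartheta x_2),&y&=\sqrt{\alpha'/2}\,x_3 .
\end{align*}
Here $|Fx|^2\le\eps^2(x_1^2+|x_2|^2)$. In case (i), we take $\alpha'=\alpha$ and get $\cL(I)+\lambda I\le-\frac\alpha2I$. If $W=\diag(w,0)$ and $\lambda=0$, then $\cL(I)\le-\diag(\alpha,\alpha,\alpha,\alpha')$ for every $\alpha'>0$. In both cases, $P=Q=I$ are Gramians with margin $\lambda$.

We append a decoupled scalar linear system with its own input and output and with HSV $2$. The ROM of order one is this scalar system, $\tau_1=1$, and the error is $y$.

By variation of constants, $\E[\xi(t)\re(\bar\vartheta x_2(t))]$ is the convolution of $x_1$ with $\eps R(\tau)\re(\bar\vartheta e^{-s\tau})$, $\tau>0$. This kernel has the integral $\eps|G(s)|$. Hence, $\E y$ is the convolution of $u$ with an integrable kernel whose integral is
\[
\frac{\sqrt{\alpha\alpha'}}{2}\cdot\frac{\eps^2|G(s)|}{\alpha\alpha'}=\frac{|G(s)|}{8w}\sqrt{\frac\alpha{\alpha'}} .
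\]
For $u=T^{-1}\mathbf 1_{[0,T]}$ and $T\to\infty$, the ratio $\nT{\E y}/\nT u$ tends to this number, while $\nT u\to0$. By \eqref{cbound} and Jensen's inequality, the number is at most $c$. This proves (i). Letting $\alpha'\to0$ gives the contradiction that proves (ii).
\end{proof}

Part (ii) shows that the Gramians of \cite{red}, with the noise treated as a control of any scaling, do not suffice. This remains true if $Q$ has to solve the Lyapunov equation, as it does there. For non-real $s$, the solution in our four-dimensional example satisfies $0<Q\le I$, so that $\tau_1\le4$.

For $\lambda=0$, part (i) and \eqref{simpleW} determine the smallest admissible scalar weight up to a factor less than ten. The bound \eqref{cbound} with $c=2$ and $W=wI$ holds for all systems if $w\ge(1+\sqrt2)\sup|G|$, and only if $w\ge\frac1{16}\sup|G|$ by the statement of (i). The latter improves to $w\ge\frac14\sup|G|$ when $\lambda=0$. Indeed, in the proof one can then take $\eps^2=\alpha/(2w)$ and replace both factors $\sqrt{\alpha/2}$ by $\sqrt\alpha$, which keeps $P=Q=I$ and gives the gain $|G(s)|/(2w)$.

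Finally, consider band-limited white noise, $S=\mu\mathbf 1_{[-\omega_0,\omega_0]}$. Then $R(0)=\mu\omega_0/\pi$ and
\[
G(s)=\frac\mu{2\pi i}\log\frac{s+i\omega_0}{s-i\omega_0}.
\]
This function is unbounded. So without a margin, no pair $(W,c)$ works for all systems, however small $\mu$ is. With a margin $\lambda>0$, letting $s\to\lambda+i\omega_0$ in (i) gives
\[
w\ge\frac\mu{16\pi c}\log\frac{2\omega_0}\lambda .
\]
For large $\omega_0/\lambda$, the weight \eqref{logW} is therefore optimal up to an absolute factor.

\section{Conclusions}

Colored noise in the control of a stochastic bilinear system need not be paid for exponentially. Under (G) or (L), it can be absorbed into the Gramians, provided that these contain the adjoints of the noise matrices as well. The energy estimates and the $L^2$-error bound for BT then keep their form. For stationary Gaussian noise, the relevant quantity is the one-sided transform of the covariance. In the scalar, purely multiplicative case, a bound on the spectral density controls the error only with a decay margin and at the price of a sharp logarithm.

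Both Gramians are defined by matrix inequalities, which are solvable only if the noise is not too strong. We have not studied their computation or the decay of their HSVs, and we have not optimized the constants in (L). Controls that depend on the noise through feedback are not covered.

\appendix
\section{Supporting lemmas}

The first lemma collects standard Gaussian calculus \cite{janson}. Parts (ii) and (iii) are versions of Gaussian integration by parts and of Price's formula \cite{price}.

\begin{lem}\label{lem:gauss}
Let $\Theta(t)\ge I$ be symmetric and continuously differentiable, and let $\phi,\psi\in\mathcal D$ and $a\in\R^J$. The form \eqref{formG} satisfies
\begin{enumerate}
\item[(i)] $\|\phi\|_t^2\ge\E|\phi(\zeta)|^2$, with equality if $\phi$ does not depend on $z$;
\item[(ii)] $\langle\phi,(a^Tz)\psi\rangle_t=\langle\partial_{\Theta a}\phi,\psi\rangle_t+\langle\phi,\partial_a\psi\rangle_t$;
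\item[(iii)] $\partial_t\langle\phi,\psi\rangle_t=\sum_{i,j}\dot\Theta_{ij}\langle\partial_i\phi,\partial_j\psi\rangle_t$.
\end{enumerate}
\end{lem}

\begin{proof}
All series converge absolutely, because $\|\phi_k\|$ grows at most exponentially in $k$. For $\Theta=I$, the identity $\|\phi\|_t^2=\E|\phi(\zeta)|^2$ is Parseval's formula for the Hermite expansion. Since $\Theta^{\otimes k}\ge I$, (i) follows.

Leibniz' rule and Gaussian integration by parts give
\[
((a^Tz)\psi)_k=(\partial_a\psi)_k+k\operatorname{Sym}(a\otimes\psi_{k-1}).
\]
The tensor $\phi_k$ is symmetric, and its contraction with $\Theta a$ is $(\partial_{\Theta a}\phi)_{k-1}$. Summing over $k$ proves (ii). On symmetric tensors, the derivative of $\Theta^{\otimes k}$ defines the same bilinear form as $k\,\dot\Theta\otimes\Theta^{\otimes(k-1)}$. This proves (iii).
\end{proof}

\begin{lem}\label{lem:comp}
Consider two systems with coefficients $E$ and $\hat E$, where $E\in\{A,N_k,F_l,H_i\}$, and with operators $\cL$ and $\hat\cL$ formed with the same $W$ and $(k_{ij})$. Let $Y>0$, let $V$ be injective, and set $\hat Y=V^TYV$. If $\hat Y\hat E=V^TYEV$ for all $E$, then
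\[
\hat\cL(\hat Y)\le V^T\cL(Y)V,\qquad\sum_l\hat F_l^T\hat Y\hat F_l\le V^T\Big(\sum_lF_l^TYF_l\Big)V .
\]
\end{lem}

\begin{proof}
The terms containing $A$ agree on both sides. Every other term of $\cL(Y)$, and also $\sum_lF_l^TYF_l$, has the form $\sum_{i,j}c_{ij}Z_i^TY^{-1}Z_j$, where $(c_{ij})\ge0$ and each $Z_i$ is some $YE$ or $E^TY$. In the second system, $Z_i$ becomes $V^TZ_iV$. The difference between the right and the left side is therefore a sum of terms
\[
\sum_{i,j}c_{ij}(Z_iV)^T(Y^{-1}-V\hat Y^{-1}V^T)(Z_jV).
\]
These are positive semidefinite, since $Y^{1/2}V\hat Y^{-1}V^TY^{1/2}$ is an orthogonal projection.
\end{proof}

The last lemma is in the spirit of Kislyakov's correction theorem \cite{kis}. We only need a weak form, which has a direct proof.

\begin{lem}\label{lem:split}
Let $\xi$ be as in Theorem \ref{thm:log}, and let $0<\delta\le1$. Then $\xi$ has the law of $\xi'+\xi''$, where $\xi'$ and $\xi''$ are independent centered stationary Gaussian processes with spectral densities at most $\mu$, the variance of $\xi''$ is $\delta R(0)$, and the causal covariance of $\xi'$ has norm at most $\frac\mu\pi\log\frac2\delta$ on every $L^2_T$.
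\end{lem}

\begin{proof}
We can assume $\xi\ne0$. Since $2\re G$ is the Poisson integral of the integrable function $S$, we have $0<\re G<\mu/2$. The tangent maps the strip $0<\re z<\pi/4$ onto the right half of the unit disc. Hence,
\[
G_1=\frac{2\mu}\pi\arctan\Big((1-\delta)\tan\frac{\pi G}{2\mu}\Big)
\]
is analytic for $\re s>0$. On the unit disc, we have $|\arctan z|\le\operatorname{artanh}|z|$ and $\re\arctan z=\frac12\arctan\frac{2\re z}{1-|z|^2}$. It follows that
\[
|G_1|\le\frac\mu\pi\log\frac2\delta,\qquad0\le\re G_1\le\re G .
\]
The bounded harmonic function $2\re G_1$ is thus the Poisson integral of a function $S_1$ with $0\le S_1\le S$. It is even, because $G_1(\bar s)=\overline{G_1(s)}$.

Let $\xi'$ and $\xi''$ have the densities $S_1$ and $S-S_1$. The Laplace transform of the covariance of $\xi'$ has the same real part as $G_1$, and both are real for real $s$. So they coincide. The norm bound follows from Plancherel's theorem, as in the proof of Theorem \ref{thm:iff}. The variance of $\xi'$ is $\lim_{s\to+\infty}sG_1(s)=(1-\delta)R(0)$.
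\end{proof}

\end{document}
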